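# The Price of Affine Disaggregation for Electric Vehicle and Linear Storage Flexibilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The power profiles that a fleet of electric vehicles (EVs) can follow over $T$ time steps form a Minkowski sum that may have exponentially many facets. Many inner approximations of this set split an aggregate profile, known in advance, among the vehicles by an affine rule. We determine how much flexibility this costs. We allow any number of devices, each with one linear state of charge, time-dependent power and energy bounds, and its own self-discharge rates.

First, every such fleet admits an affinely disaggregable parallelotope, with at most $2T$ facets, whose volume per dimension is at least $1/(5\mathrm e)$ times that of the exact aggregate. For lossless EVs the factor is $1/(4\mathrm e)$. Second, suppose that each device has Minkowski asymmetry at most $\kappa$, where $1\le\kappa\le T$. The factor by which the whole aggregate must be shrunk to become affinely disaggregable is then $\Theta(\kappa\log T/\log(\kappa+1))$ in the worst case. The lower bound uses charge-only EVs with fragmented availability. In particular, the worst-case factor is $\Theta(\log T)$ for symmetric devices and $\Theta(T)$ without an asymmetry assumption.

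## I. INTRODUCTION

### A. Context

A unit commitment (UC) model sees a fleet of EVs through the set $\mathcal P$ of its feasible aggregate power profiles. For lossless vehicles, $\mathcal P$ is a generalized polymatroid [1], [2]. Arvis, Beaude, Gast, Gaubert and Gaujal [1] use this structure to solve the convex UC problem exactly, by generating some of the $2^{T+1}$ inequalities of $\mathcal P$. Their largest instances add hundreds of thousands of cuts, and the separation oracle queries every user profile. They conclude by asking for parsimonious approximations of $\mathcal P$ and for extensions to other flexibilities.

The usual alternative is an inner approximation $Q\subseteq\mathcal P$ that comes with an *affine disaggregation rule*. The operator broadcasts a profile $p\in Q$, and each device applies its own affine map to $p$. No further optimization is needed. This approach also applies to devices with different self-discharge rates, such as thermal loads, whose aggregate need not be a generalized polymatroid. It guarantees feasibility, but the share of $\mathcal P$ that it retains has mostly been assessed by simulation.

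### B. Contribution

We bound this share for fleets of one-state linear storage devices with box constraints on power and state (Section II). This class contains the multi-session EV model of [1], with or without vehicle-to-grid. None of the bounds depends on the number $N$ of devices.

1. **The loss in volume per dimension is constant** (Theorem 1). If $m=\dim\mathcal P$, there is an affinely disaggregable parallelotope $Q$ with $(\operatorname{vol}_m Q/\operatorname{vol}_m\mathcal P)^{1/m}\ge 1/(5\mathrm e)$. It is obtained from a convex program. For general convex devices, the loss can be of order at least $\sqrt T/\log T$ (Proposition 1).

2. **The loss in scale has a sharp order** (Theorems 2 and 3). For devices of asymmetry at most $\kappa\in[1,T]$, a translate of $\mathcal P/\alpha$ is affinely disaggregable with
$$\alpha=O\!\left(\frac{\kappa\log T}{\log(\kappa+1)}\right).$$
Some fleets of charge-only EVs, with fragmented availability, require this order.

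3. **A model of linear size loses only $O(\kappa)$** (Corollary 1). Under the same asymmetry assumption, and without requiring an affine rule, a zonotope with $O(T)$ generators, each involving at most two time steps, approximates $\mathcal P$ from inside within a factor $O(\kappa)$.

The upper bounds in the last two results rest on a structural fact. Up to a constant factor in every width, a device of asymmetry $\kappa$ is a Minkowski sum of simplices and reflected simplices with $O(\kappa)$ vertices.

### C. Related work

Inner approximations have been built from virtual batteries [3], homothets [4], zonotopes [5], and affine images of one or several base polytopes [6], [7]. Volume is a common quality criterion, and the recent work [8] maximizes it directly. To our knowledge, none of these methods has been shown to retain a fixed fraction of the volume per dimension for all heterogeneous fleets. In two-stage robust covering problems, affine policies can lose about the square root of the dimension [9].

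The closest mathematical results concern oblivious routing. A lossless fleet is a flow network with $T+1$ terminals, and an affine rule is a linear oblivious routing in this network. Restricting each constraint to its symmetric part and applying Räcke's theorem [10], in the terminal version of Englert et al. [11], gives a loss $O(\kappa\log T)$. A similar balance parameter for directed networks appears in [12]. Theorem 2 gains the factor $\log(\kappa+1)$ needed for a sharp bound, and it covers heterogeneous self-discharge, where flow is not conserved. Its proof uses the duality idea of [10] and the random partitions of [13], [14], with an application of Jensen's inequality in the spirit of [15].

Corollary 1 uses the zonotope sparsifiers of Reis and Rothvoss [16]. Its first step could also be derived from vertex sparsifiers of trees [11]. The convex program behind Theorem 1 is a variant of Lewis's position [17]. The main additional ingredient there is a determinant inequality for vectors with two nonzero entries (Lemma 3).

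### D. Organisation of the paper

Section II defines the model. Section III gives two structural lemmas for a single device. Section IV proves the upper bounds and Section V the lower bounds. Section VI discusses limitations.

## II. STORAGE FLEXIBILITIES AND AFFINE DISAGGREGATION

Let $\mathcal T=\{1,\dots,T\}$ with $T\ge2$, and let $\tilde{\mathcal T}=\mathcal T\cup\{T+1\}$. We write $e_1,\dots,e_T$ for the canonical basis of $\mathbb R^T$ and set $e_{T+1}=0$. The Euclidean norm is $|\cdot|$. The *width* of a compact convex set $K$ along $y$ is
$$\operatorname{wd}(K,y)=\max_{x,x'\in K}\langle y,x-x'\rangle .$$
It is additive under Minkowski sums and invariant under translation and under $K\mapsto -K$.

### A. Modeling the devices

A *device* is a nonempty polytope of the form
$$\{p\in\mathbb R^T:\ \underline p_t\le p_t\le\overline p_t,\quad \underline s_t\le s_t\le\overline s_t\quad\forall t\in\mathcal T\},\tag{1}$$
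where $s_0=0$ and $s_t=\lambda_ts_{t-1}+p_t$, with $\lambda_t>0$. The initial charge and any exogenous consumption are absorbed in the bounds. A vehicle that is unplugged at time $t$ has $\underline p_t=\overline p_t=0$.

The device is *lossless* if all $\lambda_t=1$. This is the EV model of [1]. In general, put $\Lambda_t=\lambda_1\cdots\lambda_t$. Then $s_t/\Lambda_t=\sum_{u\le t}p_u/\Lambda_u$. Hence every device is the image of a lossless one under a positive diagonal matrix, which depends on the device.

**Definition 1.** Let $\kappa\ge1$. A device $K$ is **$\kappa$-balanced** if there is $c\in K$ such that $c-(x-c)/\kappa\in K$ for all $x\in K$.

This says that the Minkowski asymmetry of $K$ is at most $\kappa$. It holds whenever some feasible baseline has, in every two-sided constraint, two slacks within a factor $\kappa$ of each other. For example, a charging session with constant rating that must deliver between a quarter and three quarters of its maximal energy is $3$-balanced. Every compact convex subset of $\mathbb R^T$ is $T$-balanced about its centroid, so $\kappa=T$ is no restriction.

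### B. Aggregating and disaggregating

A *fleet* is a family of devices $\mathcal P^1,\dots,\mathcal P^N$. Its aggregate is $\mathcal P=\sum_n\mathcal P^n$. We assume that $\mathcal P$ is not a single point.

**Definition 2.** A set $Q$ is **affinely disaggregable** if there are affine maps $\varphi^1,\dots,\varphi^N$ such that
$$\varphi^n(p)\in\mathcal P^n\ \ \forall n\qquad\text{and}\qquad\sum_n\varphi^n(p)=p\qquad\text{for all }p\in Q .$$
The **affine loss** of the fleet is the infimum of the numbers $\alpha\ge1$ for which some translate of $\mathcal P/\alpha$ is affinely disaggregable.

For $\alpha>1$, such a translate has the form $c+(\mathcal P-c)/\alpha$ with $c\in\mathcal P$. Consider any convex UC problem for which the baseline $c$ is feasible. By convexity, optimizing over this translate retains at least $1/\alpha$ of the savings that the full fleet offers over $c$.

**Remark 1.** One lossless virtual battery cannot replace the fleet with a bounded loss, even for $T=3$ and $\kappa=1$. Take the devices $[-1,1](e_1-e_3)$, $[-1,1]e_2$ and $[-\delta,\delta]e_1$. Suppose that a lossless device $K$ satisfies $c+\mathcal P/\alpha\subseteq K\subseteq\mathcal P$. Every constraint of $K$ has slack at least $1/\alpha$ at $c$, so $c\pm e_1/\alpha\in K$. Comparing widths along $e_1+e_3$ gives $\alpha\ge1/\delta$.

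## III. EXCHANGES AND SIMPLICES IN A SINGLE DEVICE

An *exchange vector* is a vector $ae_u-be_v$ with $a,b\ge0$ and distinct $u,v\in\tilde{\mathcal T}$. A *coordinate simplex* is a set $\operatorname{conv}\{a_ue_u:u\in S\}$ with $S\subseteq\tilde{\mathcal T}$ and $a_u>0$. Both notions, and Definition 1, are preserved by positive diagonal matrices. It therefore suffices to prove the two lemmas of this section for lossless devices.

### A. Decomposition into exchanges

The first lemma is the conformal decomposition of network flows.

**Lemma 1.** *For every device $K$ there is a family $\mathcal G$ of at most $T(T+1)/2$ exchange vectors with the following property. For all $x,x'\in K$ there are reals $\theta_g$ such that*
$$x'-x=\sum_{g\in\mathcal G}\theta_g\,g\qquad\text{and}\qquad x+\sum_{g\in\mathcal G}[0,1]\,\theta_g\,g\subseteq K .$$
*For a lossless device, one can take $\mathcal G=\{e_u-e_v:1\le u<v\le T+1\}$.*

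*Proof.* Let $\sigma_t=\sum_{u\le t}(x'_u-x_u)$ for $t\in\mathcal T$, and set $\sigma_0=\sigma_{T+1}=0$. Then
$$\sigma=\int_0^\infty(\mathbf 1_{\sigma>h}-\mathbf 1_{\sigma<-h})\,dh .$$
The indicator of a maximal run $\{u,\dots,v-1\}$ of $\{\sigma>h\}$ is the sequence of partial sums of $e_u-e_v$. The sequence $\sigma$ is positive on this run, increases at $u$ and decreases at $v$. The opposite signs hold for runs of $\{\sigma<-h\}$.

We obtain a decomposition of $x'-x$ whose terms agree in sign in every coordinate and in every partial sum. At any point of $x+\sum_g[0,1]\theta_gg$, each quantity constrained in (1) thus lies between its values at $x$ and $x'$. ∎

### B. Approximation by simplices

**Lemma 2.** *Let $K$ be a $\kappa$-balanced device. There are finitely many coordinate simplices $\Sigma_j$, each with at most $14\kappa$ vertices, and signs $\varepsilon_j$, such that $K$ contains a translate of $H=\sum_j\varepsilon_j\Sigma_j$ and*
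$$\operatorname{wd}(K,y)\le192\operatorname{wd}(H,y)\qquad\forall y\in\mathbb R^T .$$

The proof cuts time into blocks that are short enough for the energy bounds to be inactive on exchanges within a block. Each block is then replaced by an average of random simplices.

*Proof.* **Step 1: normalization.** Append the coordinate $x_{T+1}=-\sum_{t\le T}x_t$, so that $s_0=s_{T+1}=0$. Replace the bounds on every $x_t$ and $s_t$, $t\in\tilde{\mathcal T}$, by their extreme values on $K$.

The feasible sequences $s$ are defined by bounds on $s_t$ and on $s_t-s_{t-1}$. They are therefore closed under pointwise maximum and minimum, so their upper and lower envelopes are feasible. Translate $K$ so that these envelopes are $E$ and $-E$. The constraints become
$$-b_t\le x_t\le a_t,\qquad|s_t|\le E_t ,$$
where $E_0=E_{T+1}=0$ and $|E_t-E_{t-1}|\le\min(a_t,b_t)$. Put $\rho=a+b$.

Identify step $t$ with the interval $(t-1,t]$. Regard vectors as step functions, interpolate $E$ linearly, and set $e(\tau)=e_{\lceil\tau\rceil}$. Call a measurable function $x$ *admissible* if $-b\le x\le a$ and $|\int_0^\tau x|\le E(\tau)$ for all $\tau\in[0,T+1]$. Points of $K$ are admissible. Conversely, $\int x(\tau)e(\tau)\,d\tau\in K$ for every admissible $x$. We write $x(B)=\int_Bx$.

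**Step 2: blocks.** For a closed interval $B$, let $k_B=\min(a(B),b(B))$. The oscillation of $E$ on $B$ is at most $k_B$. We divide each component of $\{E>0\}$ into a doubly infinite sequence of consecutive intervals, called blocks, such that $\min_BE=2k_B$.

To do so, start at a point $\tau$ of the component. The continuous function $\tau'\mapsto\min_{[\tau,\tau']}E-2k_{[\tau,\tau']}$ is positive at $\tau$ and negative at the right end of the component, so it vanishes in between. Iterate, and do the same towards the left. The endpoints cannot accumulate at a point where $E>0$, since $k_B$ would tend to $0$ there.

On each block we have $2k_B\le E\le3k_B$. Consequently, the values of $k$ on adjacent blocks are within a factor $3/2$. Also $\sum_Bk_B<\infty$. For $x\in K$, one of the positive and negative parts of $x$ has integral at most $k_B$ on $B$, so
$$|x(B)|\le6k_B\qquad\text{and}\qquad\int_B|x|\le 2k_B+|x(B)|\le8k_B.\tag{2}$$

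Let $c$ be the point of Definition 1. Since the bounds are attained, $\rho\le(\kappa+1)\min(a-c,\,b+c)$ pointwise. Integrating and using (2) gives $\rho(B)\le7(\kappa+1)k_B$. Hence
$$r_B:=\lfloor\rho(B)/k_B\rfloor\in[2,14\kappa].$$

Let $\nu_B=\rho\mathbf 1_B/\rho(B)$, and let $B^+$ be the block following $B$. Draw independent points $\tau_1,\dots,\tau_{r_B}$ with density $\nu_B$, and $\tau'$ with density $\nu_{B^+}$. Define
$$X_B=k_B\,\mathbb E\operatorname{conv}\{e(\tau_1),\dots,e(\tau_{r_B})\},\qquad X'_B=k_B\,\mathbb E\operatorname{conv}\{e(\tau_1),e(\tau')\}.$$
These expectations are finite Minkowski combinations. Let $\varepsilon_B=1$ if $b(B)=k_B$, and $\varepsilon_B=-1$ otherwise. Set
$$H=\tfrac13\sum_B(\varepsilon_BX_B+X'_B).$$
Since $\sum_B k_B<\infty$ and $\tilde{\mathcal T}$ has finitely many subsets, collecting terms puts $H$ in the required form.

**Step 3: inclusion.** Every point of $X_B$ equals $\int\xi e$ for some function $\xi$ supported on $B$, with $\xi(B)=k_B$ and $0\le\xi\le k_Br_B\nu_B\le\rho$. On $B$, put $x=\xi-b$ if $\varepsilon_B=1$, and $x=a-\xi$ otherwise. Then $-b\le x\le a$ and $x(B)=0$, and the partial integrals of $x$ on $B$ lie in $[-k_B,k_B]$. Gluing these functions, with $x=0$ outside the blocks, gives an admissible function. Thus $K$ contains a translate of $\sum_B\varepsilon_BX_B$.

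Let $x^0$ be the admissible function given by $\xi=k_B\nu_B$ on every block. As $k_B\nu_B\le\rho/2$, it has slack at least $k_B\nu_B$ in both power bounds on $B$.

A point of $X'_B$, minus the center of $X'_B$, equals $k_B\mathbb E[\theta\,(e(\tau_1)-e(\tau'))]$ for a random variable $\theta$ with $|\theta|\le1/2$. It therefore equals $\int z_Be$, where $z_B$ has integral zero and $|z_B|\le k_B(\nu_B+\nu_{B^+})/2$. The primitive of $z_B$ vanishes outside $B\cup B^+$ and is at most $k_B/2$ in absolute value.

On a block $B$, the function $z=\frac12\sum_{B'}z_{B'}$ thus satisfies $|z|\le\frac58k_B\nu_B$, and its primitive is at most $\frac58k_B$ in absolute value. Since $E\ge2k_B$ on $B$, the function $x^0+z$ is admissible. So $K$ contains a translate of $\frac12\sum_BX'_B$. Averaging the two inclusions with weights $\frac13$ and $\frac23$ shows that $K$ contains a translate of $H$.

**Step 4: widths.** Fix $y\in\mathbb R^T$. Put $y(\tau)=\langle y,e(\tau)\rangle$ and $\bar y_B=\int y\nu_B$. Let $x\in K$, and let $s_B$ be the value of its primitive at the right end of $B$. The function $x$ vanishes almost everywhere outside the blocks. Summation by parts, with absolutely convergent series, gives
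$$\langle y,x\rangle=\sum_B\int_Bx\,(y-\bar y_B)+\sum_Bs_B\,(\bar y_B-\bar y_{B^+}).$$
Since $|s_B|\le3k_B$, each term of the second sum is at most $3\operatorname{wd}(X'_B,y)$ in absolute value.

For the first sum, let $A_h=\{\tau\in B:|y(\tau)-\bar y_B|>h\}$ and $q_h=\nu_B(A_h)$. By (2) and $|x|\le\rho$,
$$\int_{A_h}|x|\le\min(8k_B,\rho(B)q_h)\le8k_B\min(1,r_Bq_h)\le16k_B\big(1-(1-q_h)^{r_B}\big).$$
Integrating over $h>0$ yields
$$\int_B|x|\,|y-\bar y_B|\le16k_B\,\mathbb E\max_i|y(\tau_i)-\bar y_B| .$$
Let $D=\max_iy(\tau_i)-\min_iy(\tau_i)$, so that $\operatorname{wd}(X_B,y)=k_B\mathbb ED$. The maximum above is at most $D+|y(\tau_1)-\bar y_B|$. Moreover, $\mathbb E|y(\tau_1)-\bar y_B|\le\mathbb E|y(\tau_1)-y(\tau_2)|\le\mathbb ED$. Each term of the first sum is therefore at most $32\operatorname{wd}(X_B,y)$ in absolute value.

Altogether $|\langle y,x\rangle|\le96\operatorname{wd}(H,y)$ for every $x\in K$, which proves the lemma. ∎

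A first consequence is an aggregate model of linear size.

**Corollary 1.** *There is an absolute constant $C$ with the following property. For every fleet of $\kappa$-balanced devices, there is a zonotope $Z\subseteq\mathcal P$, generated by at most $CT$ exchange vectors, that contains a translate of $\mathcal P/(C\kappa)$.*

*Proof.* Apply Lemma 2 to each device, and replace each simplex with $r\ge2$ vertices by the Minkowski average of its edges. This average lies in the simplex. It keeps at least $2/r$ of every width, because the pairwise distances of $r$ reals add up to at least $r-1$ times their range. We obtain a zonotope $Z_0\subseteq\mathcal P$, generated by exchange vectors, with $\operatorname{wd}(\mathcal P,\cdot)\le1344\kappa\operatorname{wd}(Z_0,\cdot)$.

By [16, Thm. 1], the widths of any zonotope in $\mathbb R^T$ are preserved within a factor $1\pm\epsilon$ by $O(T/\epsilon^2)$ of its generators, suitably reweighted. Take $\epsilon=1/2$ and scale by $2/3$. This gives a zonotope $Z$, concentric with $Z_0$, whose widths are between $1/3$ and $1$ times those of $Z_0$. By central symmetry $Z\subseteq Z_0$. Finally, $\mathcal P-\mathcal P\subseteq4032\kappa(Z-Z)$, and $Z-Z$ is a translate of $2Z$. ∎

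### C. Reduction to full dimension

Let $m=\dim\mathcal P$. Choose $m$ coordinates such that the projection onto them is injective on the affine hull of $\mathcal P$. It is then injective on the affine hull of each $\mathcal P^n$. Affine rules for the projected fleet therefore lift to the original fleet, with the same scale factors and volume ratios.

The conclusions of Lemmas 1 and 2 are preserved by this projection, since each deleted $e_u$ becomes $0$. Section IV uses only these conclusions. In its proofs, we may thus assume that $\mathcal P$ is full-dimensional, and we write $T$ for its dimension.

## IV. DISAGGREGATING A FLEET BY AFFINE RULES

### A. A constant loss in volume per dimension

**Theorem 1.** *Consider any fleet of devices (1), and let $m=\dim\mathcal P$. There is an affinely disaggregable $m$-dimensional parallelotope $Q\subseteq\mathcal P$ such that*
$$\left(\frac{\operatorname{vol}_mQ}{\operatorname{vol}_m\mathcal P}\right)^{1/m}\ge\frac1{5\mathrm e}.$$
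*If all devices are lossless, $5\mathrm e$ can be replaced by $4\mathrm e$. The same affine maps also disaggregate a translate of $\mathcal P/(2m)$.*

For parallelotopes, the constant cannot be replaced by a number below $\mathrm e$. Indeed, a single EV can be a simplex, and a parallelotope occupies at most a fraction $m!/m^m$ of an $m$-simplex [18].

Bounding an $\ell_1$ norm by a Euclidean norm generally costs a factor $\sqrt T$ per dimension. The next lemma shows that the cost is constant if only exchange vectors are tested.

**Lemma 3.** *For every invertible $T\times T$ matrix $M$, there is a $T\times T$ matrix $G$ such that $|\det G|\ge5^{-T/2}|\det M|$ and*
$$\|Gg\|_1\le|Mg|\qquad\text{for every exchange vector }g .$$
*If the inequality is only required for the vectors $e_u-e_v$, one can have $|\det G|\ge2^{-T}|\det M|$.*

*Proof.* Let $f_u$ be a positive multiple of $e_u$, so that $f_{T+1}=0$. Put $d(u,v)=|M(f_u-f_v)|$. For $R\ge0$, join two points of $\tilde{\mathcal T}$ when their distance is at most $R$. Let $L_R(u)$ be the largest index in the connected component of $u$. Define a linear map $G_0$ by
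$$G_0f_u=\frac12\int_0^\infty e_{L_R(u)}\,dR .$$
The integrand vanishes for $R\ge d(u,T+1)$, and $L_R(u)=L_R(v)$ for $R\ge d(u,v)$. Hence
$$\|G_0f_u\|_1\le\tfrac12|Mf_u|,\qquad\|G_0(f_u-f_v)\|_1\le d(u,v).\tag{3}$$

The matrix with columns $G_0f_1,\dots,G_0f_T$ is triangular. Its diagonal entries are $R_u/2$, where $R_u$ is the first $R$ with $L_R(u)\ne u$. For each $R$, the number of $u\in\mathcal T$ with $R_u>R$ is the number of components minus one. By Kruskal's algorithm, the $R_u$ are therefore the edge lengths of a minimum spanning tree.

The vectors $f_u-f_v$ along any spanning tree have determinant $\pm\det(f_1,\dots,f_T)$. Hadamard's inequality, applied to their images under $M$, gives
$$\prod_uR_u\ge|\det M|\,|\det(f_1,\dots,f_T)| .$$
Thus $|\det G_0|\ge2^{-T}|\det M|$. Taking $f_u=e_u$ proves the second claim.

For the first claim, take $f_u=e_u/|Me_u|$ for $u\in\mathcal T$. Up to sign, an exchange vector is $g=af_u-bf_v$ with $u\in\mathcal T$ and $a\ge b\ge0$, where $b=0$ if $v=T+1$. Then $|Mg|^2=(a-b)^2+ab\,d(u,v)^2$. By (3) and the Cauchy–Schwarz inequality,
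$$\|G_0g\|_1\le\tfrac12(a-b)+b\,d(u,v)\le\tfrac{\sqrt5}2|Mg| .$$
We take $G=2G_0/\sqrt5$. ∎

*Proof of Theorem 1.* Let $\mathcal G^n$ be the family of Lemma 1 for device $n$, with zero vectors removed. Consider the polytope
$$W^n=\Big\{w\ge0:\ \exists c,\ \ c+\sum_{g\in\mathcal G^n}[-\tfrac12,\tfrac12]\,w_g\,g\subseteq\mathcal P^n\Big\}$$
and the convex function
$$F(M)=\sum_n\max_{w\in W^n}\sum_{g\in\mathcal G^n}w_g|Mg| .$$
By Lemma 1, every $z\in\mathcal P-\mathcal P$ has a decomposition
$$z=\sum_{n,g}\theta^n_g\,g\qquad\text{with}\qquad\sum_{n,g}|\theta^n_g|\,|Mg|\le F(M).\tag{4}$$
Since $\mathcal P$ has nonempty interior, $F(M)$ is at least a positive multiple of the operator norm of $M$. The convex program
$$\min_{M\succ0}\ F(M)-\ln\det M\tag{5}$$
therefore has a solution $M$.

Left multiplication by an orthogonal matrix changes neither $F$ nor $|\det|$. By polar decomposition, $M$ thus minimizes $F-\ln|\det|$ over all invertible matrices. Hence $M^{-1}$, the gradient of $\ln|\det|$ at $M$, is a subgradient of $F$ at $M$. The subgradients of $F$ are the matrices $\sum_{n,g}w^n_g\,Mgg^\top/|Mg|$, where each $w^n$ attains the maximum in the definition of $F(M)$. For some such weights,
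$$\sum_{n,g}w^n_g\frac{gg^\top}{|Mg|}=M^{-2}.\tag{6}$$
Multiplying by $M^2$ and taking traces gives $F(M)=T$.

Let $c^n$ be a center witnessing $w^n\in W^n$, and put $c=\sum_nc^n$. Define
$$\varphi^n(c+z)=c^n+\sum_{g\in\mathcal G^n}w^n_g\,\frac{\langle Mg,Mz\rangle}{|Mg|}\,g .$$
By (6), these maps add up to the identity. Moreover, $\varphi^n(c+z)\in\mathcal P^n$ for all $n$ as soon as
$$|\langle Mg,Mz\rangle|\le\tfrac12|Mg|\qquad\forall g\in\textstyle\bigcup_n\mathcal G^n.\tag{7}$$
By (4), $|Mz|\le T$ on $\mathcal P-\mathcal P$. So (7) holds on $(\mathcal P-\mathcal P)/(2T)$, which contains a translate of $\mathcal P/(2T)$. This proves the last claim.

Now take $G$ from Lemma 3, and let
$$Q=c+M^{-2}G^\top[-\tfrac12,\tfrac12]^T .$$
For $z=M^{-2}G^\top\xi$ we have $\langle Mg,Mz\rangle=\langle Gg,\xi\rangle$. Thus (7) holds on $Q-c$, and $Q$ is affinely disaggregable. Its volume is $|\det G|/(\det M)^2$.

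On the other hand, (4) and Lemma 3 give $\|Gz\|_1\le T$ on $\mathcal P-\mathcal P$. By the Brunn–Minkowski inequality,
$$\operatorname{vol}\mathcal P\le2^{-T}\operatorname{vol}(\mathcal P-\mathcal P)\le\frac{T^T}{T!\,|\det G|}\le\frac{\mathrm e^T}{|\det G|}.$$
Therefore $\operatorname{vol}\mathcal P/\operatorname{vol}Q\le\mathrm e^T(\det M/\det G)^2$. This is at most $(5\mathrm e)^T$ in general, and at most $(4\mathrm e)^T$ for lossless devices. ∎

**Remark 2.** Program (5) has $T(T+1)/2$ variables, whatever the size of the fleet. For a full-dimensional fleet, an evaluation of $F$ splits into $N$ independent linear programs with $O(T^2)$ variables. Indeed, a constraint $\langle y,p\rangle\le\beta$ of $\mathcal P^n$ becomes $\langle y,c\rangle+\frac12\sum_gw_g|\langle y,g\rangle|\le\beta$ in the description of $W^n$.

### B. The loss in scale

**Theorem 2.** *There is an absolute constant $C$ such that every fleet of $\kappa$-balanced devices (1), over $T\ge2$ steps, has affine loss at most*
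$$C\,\frac{\kappa\ln T}{\ln(\kappa+1)} .$$

We need a decomposition of the identity that is cheap for all small simplices.

**Lemma 4.** *Let $d$ be a metric on $\tilde{\mathcal T}$, let $f_1,\dots,f_T$ be a basis of $\mathbb R^T$, and set $f_{T+1}=0$ and $\Delta_S=\operatorname{conv}\{f_u:u\in S\}$. There is a random finite decomposition*
$$I=\sum_i(f_{u_i}-f_{v_i})\,y_i^\top$$
*such that, for every $r\ge2$ and every nonempty $S\subseteq\tilde{\mathcal T}$ with $|S|\le r$,*
$$\mathbb E\sum_id(u_i,v_i)\operatorname{wd}(\Delta_S,y_i)\le26\,\frac{r-1}{\ln r}\,\ln(T+1)\operatorname{diam}S .$$

*Proof.* Draw a uniform ordering of $\tilde{\mathcal T}$ and an independent uniform $U\in[0,1]$. For $j\in\mathbb Z$, let $R_j=2^{j+U}$, and let $\pi_j(t)$ be the first point of the ordering within distance $R_j$ of $t$. The map $\pi_j$ is the identity for small $j$ and is constant for large $j$.

The *cells* of level $j$ are the nonempty sets
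$$A=\{t:\pi_j(t)=u,\ \pi_{j+1}(t)=v\}.$$
For such a cell, $d(u,v)\le3R_j$. Define $y_A$ by $\langle y_A,f_t\rangle=\mathbf 1_A(t)-\mathbf 1_A(T+1)$ for all $t\in\tilde{\mathcal T}$. Consider the sum of $(f_u-f_v)y_A^\top$ over all levels and cells. Only finitely many terms are nonzero. Applied to $f_t$, the sum telescopes to $f_t-f_{T+1}=f_t$, so it equals $I$.

Put $\gamma=(r-1)/\ln r$ and $n_j=|\pi_j(S)|$. Let $c_j$ be the number of cells of level $j$ that meet $S$, so that $c_j\le\min(r,n_jn_{j+1})$. The width $\operatorname{wd}(\Delta_S,y_A)$ is $1$ if $A$ splits $S$, and $0$ otherwise. Since $(x-1)/\ln x$ is increasing, the widths of level $j$ add up to at most
$$2(c_j-1)\le2\gamma\ln c_j\le2\gamma(\ln n_j+\ln n_{j+1}).$$
The sum in the statement is therefore at most $9\gamma\sum_jR_j\ln n_j$.

Fix $t\in S$ and put $\ell=\operatorname{diam}S$. Let $\beta(R)$ be the number of points within distance $R$ of $t$, with $\beta(R)=1$ for $R<0$. We claim that
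$$\mathbb E[n_j\mid U]\le\frac{\beta(R_j+\ell)}{\beta(R_j-\ell)} .$$
All points of $\pi_j(S)$ are within distance $R_j+\ell$ of $t$, which settles the case $R_j<\ell$. If $R_j\ge\ell$, any point within distance $R_j-\ell$ of $t$ is within distance $R_j$ of all of $S$. No point of $\pi_j(S)$ comes after the first such point in the ordering. Writing $\beta_\pm=\beta(R_j\pm\ell)$, we get
$$\mathbb E[n_j\mid U]\le1+\frac{\beta_+-\beta_-}{\beta_-+1}\le\frac{\beta_+}{\beta_-}.$$

By Jensen's inequality and integration over $U$,
$$\mathbb E\sum_jR_j\ln n_j\le\frac1{\ln2}\int_0^\infty\ln\frac{\beta(R+\ell)}{\beta(R-\ell)}\,dR\le\frac{2\ell\ln(T+1)}{\ln2}.$$
The last inequality holds because $\ln\beta$ increases from $0$ to $\ln(T+1)$. Since $18/\ln2<26$, the lemma follows. ∎

*Proof of Theorem 2.* **Step 1: duality.** Let $\|\cdot\|$ be the norm with unit ball $\mathcal P-\mathcal P$. Its dual norm is $\operatorname{wd}(\mathcal P,\cdot)$. Let $\mathcal A^n$ be the compact convex set of matrices $A$ such that $\mathcal P^n$ contains a translate of $A(\mathcal P-\mathcal P)$.

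Suppose that $I/\alpha=\sum_nA^n$, where $c^n+A^n(\mathcal P-\mathcal P)\subseteq\mathcal P^n$. With $c=\sum_nc^n$, the maps $\varphi^n(c+z)=c^n+\alpha A^nz$ then disaggregate $c+(\mathcal P-\mathcal P)/\alpha$. By the separation theorem, it thus suffices to prove that
$$\operatorname{tr}M\le\alpha\sum_n\max_{A\in\mathcal A^n}\operatorname{tr}(MA)\tag{8}$$
for every matrix $M$. By continuity, we may assume that $M$ is invertible.

**Step 2: the right-hand side.** Apply Lemma 2 to each device. Let $\ell_j$ be the diameter of the simplex $\Sigma_j$ in the norm $\|M\cdot\|$. Let $L=\sum_j\ell_j$, where $j$ runs over the simplices of all devices.

Choose a difference $g_j$ of two vertices of $\Sigma_j$, and a vector $h_j$ of dual norm $1$, such that $\langle h_j,Mg_j\rangle=\ell_j$. Summing over the simplices of device $n$, we see that $\mathcal P^n$ contains a translate of $\sum_j[-\frac12,\frac12]g_j$. Hence $\frac12\sum_jg_jh_j^\top\in\mathcal A^n$. The sum of the maxima in (8) is therefore at least $L/2$.

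**Step 3: removing self-discharge.** Put $f_u=e_u/\|Me_u\|$ for $u\in\mathcal T$, $f_{T+1}=0$, and $d(u,v)=\|M(f_u-f_v)\|$. All these distances are at most $2$.

Write $\Sigma_j=\operatorname{conv}\{a_uf_u:u\in S\}$, with $a_{T+1}=0$. Then $a_u$ is the norm of the corresponding vertex. Let $a$ and $b$ be the smallest and largest $a_u$ for $u\in S$. The triangle inequality gives $b-a\le\ell_j$ and $a\,d(u,v)\le\ell_j+2(b-a)$ for $u,v\in S$. With $S'=S\cup\{T+1\}$, we obtain
$$\Sigma_j\subseteq a\Delta_S+(b-a)\Delta_{S'},\qquad a\operatorname{diam}S+(b-a)\operatorname{diam}S'\le5\ell_j.\tag{9}$$

**Step 4: the trace.** For the decomposition of Lemma 4, Lemma 2 gives
$$\operatorname{tr}M=\sum_i\langle y_i,M(f_{u_i}-f_{v_i})\rangle\le\sum_id(u_i,v_i)\operatorname{wd}(\mathcal P,y_i)\le192\sum_{j}\sum_id(u_i,v_i)\operatorname{wd}(\Sigma_j,y_i).$$
Take expectations, and use (9) and Lemma 4 with $r=14\kappa+1$:
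$$\operatorname{tr}M\le192\cdot26\cdot5\cdot\frac{14\kappa}{\ln(14\kappa+1)}\,\ln(T+1)\,L .$$
Together with Step 2, this proves (8) with $\alpha=C'\kappa\ln(T+1)/\ln(\kappa+1)$ for an absolute constant $C'$. This bound increases with the dimension, and $\ln(T+1)\le2\ln T$ for a horizon $T\ge2$. ∎

**Remark 3.** An optimal rule for a given fleet can be computed by a linear program of size polynomial in $N$ and $T$. One maximizes $1/\alpha$ over affine maps $\psi^n$ with $\psi^n(\mathcal P)\subseteq\mathcal P^n$ whose linear parts add up to $I/\alpha$ on $\mathcal P-\mathcal P$. Each inclusion consists of $4T$ inequalities that must hold over $\prod_k\mathcal P^k$, and these are linearized by LP duality.

## V. LOWER BOUNDS

### A. A matching fleet of EVs

**Theorem 3.** *Let $T\ge2$ and $1\le\kappa\le T$. There is a fleet of lossless, charge-only, $\kappa$-balanced EVs with identical charger ratings whose affine loss is at least*
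$$\frac{\kappa\ln T}{8\ln(\kappa+1)} .$$

*Proof.* Let $q=\min(\lfloor\kappa\rfloor+1,T)$ and $d=\lfloor\log_qT\rfloor\ge1$. Label $q^d$ time steps by the points of $\{1,\dots,q\}^d$, and leave the other steps unused. A *line* is a set of $q$ points that agree outside one coordinate. There are $dq^{d-1}$ lines.

For each line $\ell$, take two vehicles with unit rating that are plugged in exactly on $\ell$. The first must receive exactly one unit of energy, and the second exactly $q-1$ units. Their sets are $\Delta_\ell=\operatorname{conv}\{e_u:u\in\ell\}$ and $\mathbf 1_\ell-\Delta_\ell$. Both are $(q-1)$-balanced, hence $\kappa$-balanced. The aggregate is a translate of the symmetric set
$$D=\sum_\ell(\Delta_\ell-\Delta_\ell).$$
This set spans the space $V$ of vectors of sum zero supported on the labelled steps. All traces below are taken on $V$.

**Step 1: a trace inequality.** Suppose that $p^0+D/\alpha$ is affinely disaggregable. To each vehicle, associate the linear map $Ax=\varphi(p^0+x/\alpha)-\varphi(p^0)$ on $V$. These maps add up to $I/\alpha$.

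Since $D=-D$, a vehicle of either type on $\ell$ satisfies $c+AD\subseteq\Delta_\ell$ for some $c\in\Delta_\ell$. Hence $Ax$ is supported on $\ell$ and has sum zero, and $|(Ax)_u|\le c_u$ for $x\in D$.

Let $M:V\to V$ be a linear map such that
$$M(e_u-e_v)\in D\quad\text{whenever $u$ and $v$ lie on a common line.}\tag{10}$$
Fix $v\in\ell$. From $Ax=\sum_{u\in\ell}(Ax)_u(e_u-e_v)$ we get
$$\operatorname{tr}(MA)=\sum_{u\in\ell}\big(AM(e_u-e_v)\big)_u\le\sum_{u\in\ell}c_u=1 .$$
Summing over the vehicles gives
$$\operatorname{tr}M\le2dq^{d-1}\alpha.\tag{11}$$

**Step 2: the test map.** Put $\theta=(q-1)/q$, $\mu_j=d-j/\theta$ and $h(j)=-\sum_{0\le i<j}\mu_i$. With $\operatorname{dist}$ the Hamming distance, define
$$Me_u=\sum_zh(\operatorname{dist}(u,z))\,e_z .$$
This matrix is symmetric, with zero diagonal and constant row sums. It therefore preserves $V$, and its trace on $V$ is minus its row sum. If $J$ is binomial with parameters $(d,\theta)$, then
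$$\operatorname{tr}M=q^d\,\mathbb E\Big[dJ-\frac{J(J-1)}{2\theta}\Big]=q^d\theta\,\frac{d(d+1)}2.\tag{12}$$

We now check (10). By symmetry, let $u=(a,u')$ and $v=(b,u')$ with $a\ne b$. For $z=(z_1,z')$, let $j=\operatorname{dist}(u',z')$. The $z$-coordinate of $M(e_u-e_v)$ is $\mu_j$ if $z_1=a$, is $-\mu_j$ if $z_1=b$, and is $0$ otherwise. Choose a vector of $\Delta_\ell-\Delta_\ell$ on each line as follows.

- On a line in direction $1$, take $e_{(a,z')}-e_{(b,z')}$.
- On a line in direction $k\ge2$ contained in $\{z_1=a\}$, take the vector equal to $1$ at the point with $z_k=u_k$ and to $-1/(q-1)$ at the other points.
- On a line in direction $k\ge2$ contained in $\{z_1=b\}$, use the same rule with opposite signs.
- On all other lines, take $0$.

At $(a,z')$, these vectors add up to $1+(d-1-j)-j/(q-1)=\mu_j$. They add up to $-\mu_j$ at $(b,z')$, and to $0$ elsewhere. This proves (10).

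**Step 3: conclusion.** By (11) and (12),
$$\alpha\ge\frac{(q-1)(d+1)}4 .$$
Finally, $q-1\ge\kappa/2$ and $d+1\ge\ln T/\ln q\ge\ln T/\ln(\kappa+1)$. ∎

For $q=T$, this fleet consists of two vehicles sharing one session, and its affine loss is at least $(T-1)/2$. With Theorem 1, the worst affine loss over all fleets lies between $(T-1)/2$ and $2T$.

### B. General convex devices

Both upper bounds depend on the storage structure. Let $\operatorname{vr}(K)$ be the radius of the Euclidean ball with the same volume as $K$.

**Proposition 1.** *There are an absolute constant $c>0$ and, for every $T\ge2$, segments $\mathcal P^1,\dots,\mathcal P^N\subset\mathbb R^T$ with a full-dimensional sum, such that every affinely disaggregable convex body $Q$ satisfies*
$$\operatorname{vr}(\mathcal P)\ge c\,\frac{\sqrt T}{\ln T}\operatorname{vr}(Q).$$

*Proof.* The seminorms with spherical mean $1$ are uniformly Lipschitz. We can therefore choose unit vectors $u_1,\dots,u_N$ on which the average of every seminorm is within a factor $2$ of its spherical mean. Let $\mathcal P^n=[-u_n,u_n]/N$. Then $\mathcal P$ contains a ball of radius $\Omega(1/\sqrt T)$.

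The linear parts of an affine rule for $Q$ have the form $u_na_n^\top/N$ and add up to $I$. Moreover, $(Q-Q)/2$ lies in the polar $K^\circ$ of $K=\operatorname{conv}\{\pm a_n\}$.

By the reverse Urysohn inequality [19, Ch. 6], there is a positive definite $B$ with $\det B=1$ such that the support function of $BK$ has spherical mean $O(\ln T)\operatorname{vr}(K)$. Thus
$$T\le\operatorname{tr}B=\frac1N\sum_n\langle u_n,Ba_n\rangle\le O(\ln T)\operatorname{vr}(K).$$
Santaló's inequality states that $\operatorname{vr}(K)\operatorname{vr}(K^\circ)\le1$. With the Brunn–Minkowski inequality, it gives $\operatorname{vr}(Q)\le\operatorname{vr}(K^\circ)=O(\ln T/T)$. ∎

## VI. CONCLUDING REMARKS

For one-state linear storage devices, affine disaggregation loses at most a constant factor in volume per dimension. In scale, it loses a factor $\Theta(\kappa\log T/\log(\kappa+1))$ in the worst case over $\kappa$-balanced fleets. Theorem 1 and Corollary 1 give two parsimonious approximations of the kind sought in [1], and both remain valid with heterogeneous self-discharge.

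The constants in Theorem 2 and Corollary 1 are large and were not optimized. For a given fleet, the program of Remark 3 gives the exact loss. The rules need the whole aggregate profile in advance, and model (1) excludes distinct charging and discharging efficiencies.

Two questions remain open. The logarithmic factor in Theorem 3 uses fragmented availability, and we do not know whether it persists when each vehicle has one session with a constant rating. We also do not know whether similar bounds hold for devices with several coupled states, such as hydropower cascades.
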